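# THE COST OF REWARD TOTALS, BY SUBSAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner must choose among $p+1$ policies after $N$ logged rewards have been pooled into $M$ disjoint sums. The main theorem of *Policy Learning from Reward Totals* shows that the minimax regret is $\Theta(\sqrt{p\log p/N})$ when $M=2p$ and $N\ge Cp^{5/2}\log(2p)$. We give a short, elementary proof. A union bound handles all grouped samples of one fixed size, averaging over subsamples extends the conclusion to every grouped log, and Fano's inequality finishes the argument. No polytope volumes, nets, spectral estimates, prior truncation, or count approximation are needed. The proof also gives more. The rate holds for all $N\ge p^2$, the range of sample sizes left open in that paper is settled, and the bounds match for all $2p\le M\le 2^p$ and $N\ge M$.

## 1 INTRODUCTION

Imagine an analyst who can read every context and action in a log and may sort the rows into groups at will, but who is then told only the sum of the rewards in each group. To compare $p$ policies with a reference using $2p$ sums, she can devote a $1/p$ share of the rows to each comparison. Her regret is then of order $\sqrt{p\log p/N}$.

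*Why can no cleverer grouping do better?*

Anonymous (2026), cited below as PLRT, proves that none can when $N\ge Cp^{5/2}\log(2p)$. This result, Theorem 4.3 of PLRT, is the one we reprove. Its proof in Appendix J of that paper is the only earlier one we know. It treats a grouping as a point in a continuum of channels and controls that continuum through convex geometry.

We use a finite count instead. A subsample of $2p^2$ rows, regarded as a multiset of context–group pairs, takes only $e^{O(p^2)}$ values when there are $O(p)$ contexts. A random library is hard for all of these values at once, and averaging transfers the hardness to the full log.

**Contributions.** The proof consists of three short lemmas and one application of Fano's inequality. Table 1 shows what they replace. The same argument removes the logarithmic gap that PLRT leaves at intermediate sample sizes, and it covers larger budgets at no extra length.

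Table 1: The two proofs of the lower bound at $M=2p$.

| Task | PLRT, Appendix J | This paper |
|---|---|---|
| Build the library | Polytope volumes, a Stiefel net, covariance concentration | A union bound over multisets (Lemma A.1) |
| Cover every grouping | A spectral bound for channels, control of empirical frequencies | An average over subsamples (Lemma A.2) |
| Bound the information | Gaussian mixtures, truncation, binomial approximation | A shift of one smooth density (Lemma A.3) |
| Range of the rate $\sqrt{p\log p/N}$ | $N\ge Cp^{5/2}\log(2p)$ | $N\ge p^2$ |

The encoders, and the plan of hiding a planted policy behind nuisance variation, come from PLRT. Sampling and then counting multisets is Maurey's empirical method (Pisier, 1981; Carl, 1985). The variance estimate is the projection inequality of Hoeffding (1948) and Hájek (1968). Appendix C gives fuller attributions.

## 2 PROBLEM SETUP

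### 2.1 The release

The log has $N$ i.i.d. rows. Row $i$ contains a context $X_i$, an action $A_i\sim\mu(\cdot\mid X_i)$, and a reward $Y_i\in[0,1]$ with an arbitrary conditional law of mean $m(X_i,A_i)$. Contexts, actions, and propensities form the *metadata*.

An *outcome-blind encoder* uses the entire metadata batch and independent coins to choose labels $g_1,\dots,g_N\in[M]$. A *selector* sees the metadata, the labels, and the totals $S_g=\sum_{i:g_i=g}Y_i$. As in PLRT's theorem, there is one reporting window and no minimum group size.

### 2.2 Minimax regret

A library consists of policies $\pi_0,\dots,\pi_p$ with $\pi_j(a\mid x)\le2\mu(a\mid x)$. The selector may be randomized, and it returns a member of the library or a mixture of members. Set
$$V(\pi)=\mathbb E\sum_a\pi(a\mid X)m(X,a),\qquad \operatorname{Reg}(\widehat\pi)=\max_jV(\pi_j)-V(\widehat\pi).$$
Let $\mathfrak R_{N,M}$ be the minimax expected regret, with the best encoder and selector facing the worst library and population.

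Throughout, $p\ge4$ and $2p\le M\le2^p$, and
$$b=\lfloor\log_2(M/p)\rfloor,\qquad J=\lceil p/b\rceil,\qquad \rho=\sqrt{\frac{\log p}{M+N/J}}.\tag{1}$$
The linear budget is the case $M=2p$, $b=1$, $J=p$. The letters $c,C$ denote positive absolute constants.

## 3 WHAT TWO ENCODERS ACHIEVE

Both encoders in this section are from PLRT. We include their analysis for completeness.

**Proposition 3.1 (Upper bound).** *If $N\ge M$, then $\mathfrak R_{N,M}\le C\rho$.*

*Proof.* Put $d_{ij}=(\pi_j-\pi_0)(A_i\mid X_i)/\mu(A_i\mid X_i)\in[-2,2]$, so that $\mathbb E\,d_{ij}Y_i=V(\pi_j)-V(\pi_0)$. Divide $[p]$ into $J$ blocks of size at most $b$. Each row independently picks a uniform block and, for each $j$ in it, a sign $s_{ij}$ of mean $d_{ij}/2$. Grouping by block and signs uses at most $J2^b\le M$ totals. These totals determine
$$\widehat T_j=\frac{2J}{N}\sum_{i:\ j\text{ is in the block of row }i}s_{ij}Y_i .$$
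This is an average of $N$ i.i.d. terms with mean $V(\pi_j)-V(\pi_0)$, second moment at most $4J$, and magnitude at most $2J$.

Let $u=J\log p/N$. By Bernstein's inequality, the largest of the $p$ estimation errors has expectation at most $C(\sqrt u+u)$. Maximizing $\widehat T_j$, with $\widehat T_0=0$, loses at most twice that error and never more than one. The expected regret is therefore at most $C\sqrt u$.

Alternatively, release the first $M-1$ rewards singly and pool the rest. Averaging $d_{ij}Y_i$ over the single rows gives expected regret at most $C\sqrt{\log p/M}$, by Hoeffding's inequality. The better of the two encoders attains $C\rho$. □

## 4 A MATCHING LOWER BOUND

### 4.1 One library for every grouping

**Theorem 4.1 (Lower bound).** *There are a finite metadata law and a library of $p+1$ policies with importance ratios at most two, both depending only on $p$ and $M$, with the following property. For every $N\ge1$, every outcome-blind encoder, and every selector, some i.i.d. population with this metadata law and rewards in $[0,1]$ gives*
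$$\mathbb E\operatorname{Reg}(\widehat\pi)\ge c\rho .$$

**Proof overview.** Take $D=O(M)$ contexts, and let the policies be the columns of a $D\times p$ sign matrix $Z$. When policy $j$ is planted, the informative part of a reward at context $x$ is
$$\theta Z_{xj}+\sigma v_x+\xi .$$
Here $v_x$ is an unknown context effect and $\xi$ is row noise. For every grouping, we find small matrices $U$ and $R$ such that
$$\sum_{i:g_i=g}Z_{x_ij}=\sum_{i:g_i=g}(U_{x_ij}+R_{ij})\qquad\text{for all }g,j.$$
Thus planting $j$ changes the totals exactly as a small shift of the context effects and row noises would. The shifts are too small to identify $j$.

To find $U$ and $R$, subsample $JM$ rows. The group sums of the subsample impose only $M$ linear constraints on $D$ coordinates, so a small correction of $Z$ makes all these sums vanish. There are few enough subsamples that one random $Z$ permits this for all of them. The average correction is $U$. The change in that average caused by forcing row $i$ into the subsample gives row $i$ of $R$. Appendix A contains the full proof.

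### 4.2 The resulting rates

Proposition 3.1 and Theorem 4.1 together give the following.

**Corollary 4.2 (Minimax regret).** *For $p\ge4$, $2p\le M\le2^p$, and $N\ge M$,*
$$\mathfrak R_{N,M}\asymp\sqrt{\frac{p\log p}{pM+N\log(M/p)}}.$$
*In particular,*
$$c\sqrt{\frac{p\log p}{N}}\le\mathfrak R_{N,2p}\le C\sqrt{\frac{p\log p}{N}}\qquad\text{for all }N\ge p^2.\tag{2}$$

Since $p^{5/2}\log(2p)\ge p^2$, statement (2) and the fixed library of Theorem 4.1 contain all of PLRT's Theorem 4.3. For $2p\le N\le p^2$ and $M=2p$, the rate is $\sqrt{\log p/p}$. The transition left open in PLRT therefore occurs at $N\asymp p^2$.

Our hard populations use continuous reward noise, as the theorem permits. PLRT's hard populations have binary rewards, although its statement does not require them. Appendix B recovers this additional feature. Nothing above depends on that appendix.

**Proposition 4.3 (Binary rewards).** *If $N\ge44JM^{3/2}$, Theorem 4.1 holds with rewards in $\{0,1\}$. At $M=2p$, it suffices that $N\ge125p^{5/2}$.*

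## 5 CONCLUSION

A lower bound for all metadata-fitted groupings follows from a union bound over subsamples of one size. Together with additive reward noise, this gives an elementary proof of the linear-budget theorem and determines the rate for $2p\le M\le2^p$ and $N\ge M$. The library is not explicit, and the constants are not optimized. We do not determine whether binary rewards force the same rate below the threshold in Proposition 4.3.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## A COMPLETE PROOF OF THE LOWER BOUND

**Standard tools.** Besides elementary properties of relative entropy, we use two results.

*Bounded differences* (McDiarmid, 1989). Suppose a function $F$ of independent variables changes by at most $c_i$ when variable $i$ changes. Then each of $F-\mathbb EF\ge t$ and $F-\mathbb EF\le-t$ has probability at most $\exp(-2t^2/\sum_ic_i^2)$. For sums, this is Hoeffding's inequality. If $Z$ is uniform on $\{-1,1\}^m$ and $\mathbb P(Z\in\mathcal A)\ge1/2$, it follows that the Hamming distance satisfies
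$$\mathbb P\{d_H(Z,\mathcal A)\ge s\}\le2e^{-s^2/m}.\tag{3}$$
Indeed, if $a$ is the mean distance, the lower tail gives $1\le2e^{-2a^2/m}$. Multiplying by the upper-tail bound $e^{-2(s-a)_+^2/m}$ gives (3).

*Fano's inequality* (Cover & Thomas, 2006). Let $j$ be uniform on $[p]$, and let the observation have law $P_j$. For any law $Q$, every estimator of $j$ errs with probability at least
$$1-\frac{p^{-1}\sum_jD_{\rm KL}(P_j\|Q)+\log2}{\log p}.\tag{4}$$

**Parameters.** Let $C_0\ge1$ be the absolute constant of Lemma A.3, and put $\varepsilon=1/(2056\,C_0)$. For a sufficiently large integer $\Lambda$, depending only on $\varepsilon$, set
$$D=\Lambda M,\qquad L=JM,\qquad \kappa=D^{1/8}.$$
Then $D\ge\Lambda$, $p\le D$, and $L\le D^2$. For a matrix $W$, we write $W(x)$ for row $x$, $\|W\|$ for the Frobenius norm, and $\|W\|_\infty$ for the largest absolute entry.

### A.1 A sign matrix that nearly cancels on every sample

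A *sample* is a multiset of $L$ pairs in $[D]\times[M]$. A matrix $W\in\mathbb R^{D\times p}$ *cancels* on the sample $\{(x_l,g_l)\}_{l\le L}$ if $\sum_{l:g_l=g}W(x_l)=0$ for every $g$.

**Lemma A.1 (Counting samples).** *There is $Z\in\{-1,1\}^{D\times p}$ whose columns satisfy $\langle z_j,z_k\rangle\le D/2$ for $j\ne k$, and such that every sample has a cancelling matrix $W$ with*
$$\|Z-W\|^2\le\varepsilon pD,\qquad\|W\|_\infty\le\kappa .$$

*Proof.* Draw $Z$ uniformly and fix a sample. Cancellation imposes the same $M$ linear constraints on each column. It therefore reads $\Pi W=0$ for an orthogonal projection $\Pi$ of rank at most $M$. Let $\mathcal A$ be the set of sign matrices $Z'$ with
$$\|\Pi Z'\|^2\le4pM,\qquad\|(I-\Pi)Z'\|_\infty\le\kappa .$$
We have $\mathbb E\|\Pi Z\|^2\le pM$, and the rows of $I-\Pi$ have norm at most one. For large $\Lambda$, the inequalities of Markov and Hoeffding give
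$$\mathbb P(Z\notin\mathcal A)\le\tfrac14+2pDe^{-\kappa^2/2}\le\tfrac12 .$$

By (3), except with probability $2e^{-\varepsilon^2pD/256}$, some $Z'\in\mathcal A$ differs from $Z$ in at most $\varepsilon pD/16$ entries. Then $W=(I-\Pi)Z'$ cancels and has entries bounded by $\kappa$. For $\Lambda\ge16/\varepsilon$, it also satisfies
$$\|Z-W\|\le\|Z-Z'\|+\|\Pi Z'\|\le\tfrac12\sqrt{\varepsilon pD}+2\sqrt{pM}\le\sqrt{\varepsilon pD}.$$

It remains to count samples. By (1), $M/J\le b2^{b+1}\le4^b$ and $bL\le2pM$. Their number is therefore
$$\binom{DM+L-1}{L}\le\bigl(e(1+\Lambda M/J)\bigr)^L\le(22\Lambda)^{bL}\le\exp\Bigl(\frac{2\log(22\Lambda)}{\Lambda}\,pD\Bigr).$$
For large $\Lambda$, this is at most $e^{\varepsilon^2pD/512}$. Hoeffding's inequality also gives $\mathbb P\{\langle z_j,z_k\rangle>D/2\}\le e^{-D/8}$. The total failure probability is at most $2e^{-\varepsilon^2pD/512}+D^2e^{-D/8}$, which is below one for large $\Lambda$. □

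Fix this $Z$, and fix one such $W$ for each sample.

### A.2 From samples to an arbitrary grouped log

**Lemma A.2 (Averaging over subsamples).** *For every $n\ge1$ and every list $(x_i,g_i)_{i\le n}$ in $[D]\times[M]$, there are $U\in\mathbb R^{D\times p}$ and $R\in\mathbb R^{n\times p}$, with entries of magnitude at most $2\kappa$, such that*
$$\sum_{i:g_i=g}Z(x_i)=\sum_{i:g_i=g}\bigl(U(x_i)+R(i)\bigr)\quad\text{for every }g,\tag{5}$$
$$\|U\|^2+\frac Ln\|R\|^2\le\varepsilon pD.\tag{6}$$

*Proof.* Draw $I_1,\dots,I_L$ independently and uniformly from $[n]$. Let $W$ be the matrix assigned to the sample $\{(x_{I_l},g_{I_l})\}_{l\le L}$. It is a symmetric function of the indices. Define
$$\overline W=\mathbb EW,\qquad H_i=\mathbb E[W\mid I_1=i]-\overline W,\qquad U=Z-\overline W,\qquad R(i)=-H_i(x_i).$$
The entry bounds follow from $\|W\|_\infty\le\kappa$ and $\kappa\ge1$.

Cancellation says that $\sum_lW(x_{I_l})\mathbf 1\{g_{I_l}=g\}=0$. By symmetry, the $L$ terms have equal expectations, so each expectation is zero. Conditioning the first term on $I_1$ gives
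$$0=\sum_{i:g_i=g}\mathbb E[W(x_i)\mid I_1=i]=\sum_{i:g_i=g}\bigl(Z(x_i)-U(x_i)-R(i)\bigr).$$
This is (5).

Next let $G=\sum_lH_{I_l}$, a sum of independent centered matrices. Since $\mathbb E[W-\overline W\mid I_l]=H_{I_l}$,
$$\mathbb E\langle W-\overline W,G\rangle=L\,\mathbb E\|H_{I_1}\|^2=\mathbb E\|G\|^2 .$$
Cauchy–Schwarz now gives
$$\mathbb E\|W-\overline W\|^2\ge\mathbb E\|G\|^2=\frac Ln\sum_i\|H_i\|^2\ge\frac Ln\|R\|^2 .$$
Finally, $\|U\|^2+\mathbb E\|W-\overline W\|^2=\mathbb E\|Z-W\|^2\le\varepsilon pD$, which proves (6). □

### A.3 Shifting bounded noise

Let $\varphi$ be the probability density proportional to $(1-u^2)_+^6$. It is symmetric and supported on $[-1,1]$. A translate of $\varphi$ leaves this support, so we compare translates with a slightly wider density.

**Lemma A.3 (Cost of a small shift).** *There is an absolute $C_0\ge1$ such that, for each $\delta\in(0,1]$, some density $\psi_\delta$ on $[-2,2]$ satisfies*
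$$D_{\rm KL}\bigl(\varphi(\cdot-h)\,\|\,\psi_\delta\bigr)\le C_0(h^2+\delta^6)\qquad\text{whenever }|h|\le\delta .$$

*Proof.* Take $\psi_\delta=(1-\delta^6/2)\varphi+(\delta^6/8)\mathbf 1_{[-2,2]}$. The function $q(u)=(1-u^2)_+$ is $2$-Lipschitz. Hence, on $[-2,2]$,
$$\psi_\delta\ge c(q+\delta)^6,\qquad|\varphi(\cdot-h)-\psi_\delta|\le C|h|(q+\delta)^5+C\delta^6 .$$
It follows that $(\varphi(\cdot-h)-\psi_\delta)^2/\psi_\delta\le C(h^2+\delta^6)$ there. Integrate and use $D_{\rm KL}\le\chi^2$. □

### A.4 Proof of Theorem 4.1

**The populations.** Contexts are uniform on $[D]$, and the logged action is an independent uniform element of $\{0,1\}$. With $z_0=0$, define
$$\pi_k(1\mid x)=\frac{1+z_k(x)}2,\qquad k=0,\dots,p.$$
All importance ratios are at most two. Put
$$\sigma^2=\frac L{L+N},\qquad\theta=16\sigma\sqrt{\frac{\log p}D}=\frac{16\rho}{\sqrt\Lambda},\qquad\delta=\frac{2\kappa\theta}\sigma=32D^{-3/8}\sqrt{\log p}.$$
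For large $\Lambda$, we have $\delta\le1$, hence $\theta\le\sigma\le1$, and also
$$(D+L)\delta^6\le2^{31}D^{-1/4}\log^3D\le\varepsilon.\tag{7}$$

A population is indexed by $j\in[p]$ and $v\in[-1,1]^D$. Action $0$ always pays $1/2$. Action $1$ at context $x$ pays
$$Y=\frac12+\frac{\theta Z_{xj}+\sigma v_x+\xi}{6}\in[0,1],\tag{8}$$
with fresh noise $\xi\sim\varphi$ in each row. Before the log is generated, draw $j$ uniformly and, independently, draw $v_1,\dots,v_D$ i.i.d. from $\varphi$. This prior does not depend on the encoder.

**The planted policy is usually best.** For $k\in\{0,\dots,p\}\setminus\{j\}$,
$$V(\pi_j)-V(\pi_k)=\frac{\langle z_j-z_k,\ \theta z_j+\sigma v\rangle}{12D}\ge\frac\theta{24}+\frac{\sigma\langle z_j-z_k,v\rangle}{12D}.$$
The last inner product is a sum of $D$ independent centered terms in $[-2,2]$. By Hoeffding's inequality, it falls below $-4\sqrt{D\log p}=-\theta D/(4\sigma)$ with probability at most $p^{-2}$. Thus, with probability at least $1-1/p\ge3/4$,
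$$V(\pi_j)-V(\pi_k)\ge\theta/48\qquad\text{for all }k\ne j.\tag{9}$$

**The totals do not identify it.** Condition on the metadata and the encoder's coins. This fixes the grouping and leaves the joint law of $j$, $v$, and the row noises unchanged. Rows with action $0$ contribute known constants. List the contexts and labels of the other rows as $(x_i,g_i)_{i\le n}$.

If $n=0$, the totals carry no information. Otherwise, take $U,R$ from Lemma A.2 and set
$$v'_x=v_x+\frac\theta\sigma U_{xj},\qquad\xi'_i=\xi_i+\theta R_{ij}.$$
By (5), total $g$ is a known affine function of
$$\sum_{i:g_i=g}(\theta Z_{x_ij}+\sigma v_{x_i}+\xi_i)=\sum_{i:g_i=g}(\sigma v'_{x_i}+\xi'_i).$$
The totals are therefore obtained from $(v',\xi')$ by a map that does not involve $j$. It suffices to show that $(v',\xi')$ does not identify $j$.

Given $j$, the law $P_j$ of $(v',\xi')$ is a product of translates of $\varphi$. The first $D$ shifts have magnitude at most $\delta$, and the other $n$ have magnitude at most $\sigma\delta$. Take $Q=\psi_\delta^{\otimes D}\otimes\psi_{\sigma\delta}^{\otimes n}$. Lemma A.3, the inequality $n\sigma^2\le L$, and (6)–(7) give
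$$\begin{aligned}\frac1p\sum_jD_{\rm KL}(P_j\|Q)&\le C_0\Bigl[\frac{\theta^2}{p\sigma^2}\bigl(\|U\|^2+\sigma^2\|R\|^2\bigr)+(D+n\sigma^6)\delta^6\Bigr]\\&\le C_0(256\,\varepsilon\log p+\varepsilon)\le\tfrac18\log p .\end{aligned}\tag{10}$$
By (4) and $p\ge4$, every estimator of $j$ errs with probability at least $3/8$. This holds for every value of the metadata and coins, so it also holds unconditionally.

**From error to regret.** If the selector returns a mixture, draw one policy from it. This preserves expected regret. With probability at least $3/8-1/4=1/8$, the chosen index differs from $j$ and (9) holds. Regret is always nonnegative, so its prior average is at least
$$\frac18\cdot\frac\theta{48}=\frac{\rho}{24\sqrt\Lambda}.$$
Some fixed population $(j,v)$ has at least this expected regret. Since $\Lambda$ is an absolute constant, the theorem follows. □

## B THE SAME LIBRARY WITH BINARY REWARDS

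This optional refinement needs one estimate for counts. The estimate and its proof are those of PLRT's Lemma J.5, which uses the Krawtchouk expansion (see Roos, 2001). We repeat the argument to keep the paper self-contained.

**Lemma B.1 (Binomial comparison).** *Let $P$ be the law of a sum of $h$ independent Bernoulli variables whose means $a_i$ have average $a\in(0,1)$. Put $t_i=(a_i-a)/\sqrt{a(1-a)}$ and $\tau=h^{-1}\sum_it_i^2$. If $e\tau\le1/2$, then $D_{\rm KL}(P\|\mathrm{Bin}(h,a))\le2e^2\tau^2$.*

*Proof.* Assume $\tau>0$, since otherwise the laws agree. Relative to i.i.d. Bernoulli$(a)$ variables with standardizations $\eta_i$, the joint likelihood ratio is $\prod_i(1+t_i\eta_i)$. Conditioning on the sum averages this over permutations. The result is $\sum_ke_k(t)e_k(\eta)/\binom hk$, where $e_k$ is the $k$th elementary symmetric polynomial. The $e_k(\eta)$ are orthogonal with second moments $\binom hk$, and $e_1(t)=0$. Hence
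$$\chi^2(P\|\mathrm{Bin}(h,a))=\sum_{k=2}^he_k(t)^2\Big/\binom hk .$$
Because $\sum_it_i=0$, we have $|\prod_i(1+t_i\zeta)|^2\le e^{h\tau|\zeta|^2}$ for complex $\zeta$. Cauchy's estimate on $|\zeta|^2=k/(h\tau)$ gives $e_k(t)^2\le(eh\tau/k)^k$. Since $\binom hk\ge(h/k)^k$, we obtain $D_{\rm KL}\le\chi^2\le\sum_{k\ge2}(e\tau)^k\le2e^2\tau^2$. □

*Proof of Proposition 4.3.* Replace each reward in Section A.4 by a Bernoulli variable with the same conditional mean $m(x,a)$. Policy values and (9) are unchanged. Condition on the metadata and coins as before. The case $n=0$ is again trivial.

All means lie within $\sigma/3$ of $1/2$, so every group has $\tau\le(\sigma/3)^2\cdot36/5\le\sigma^2$. The hypothesis on $N$ gives $\sigma^2\le1/(44\sqrt M)$. Given $(j,v)$, replace the totals by independent binomials with the same sizes and means. By Lemma B.1 and Pinsker's inequality, this changes their joint law by at most $e\sigma^2\sqrt M\le1/16$ in total variation.

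Let $N_g$ count all rows in a nonempty group $g$. By (5), its binomial parameter is
$$\frac12+\frac1{6N_g}\sum_{i\le n:\,g_i=g}\bigl(\sigma v'_{x_i}+\theta R_{ij}\bigr).$$
Let $P_j$ be the joint law of $v'$ and these binomials. Under $Q$, draw $v'\sim\psi_\delta^{\otimes D}$ and omit the terms $\theta R_{ij}$. The parameters under $Q$ lie in $[1/6,5/6]$.

Use $D_{\rm KL}(\mathrm{Bin}(h,a)\|\mathrm{Bin}(h,a'))\le h(a-a')^2/(a'(1-a'))$ and Cauchy–Schwarz. Given $v'$, the binomials contribute divergence at most $\theta^2\sum_iR_{ij}^2/5$. The chain rule and Lemma A.3 therefore give (10) again.

The error probability for the true totals is at least $3/8-1/16$. The prior-average regret is thus at least $(5/16-1/4)\,\theta/48=\rho/(48\sqrt\Lambda)$. □

## C RELATED WORK AND THE ORIGIN OF EACH STEP

**Reward totals.** The model, both encoders, and the linear-budget theorem are due to PLRT. Our lower bound keeps three ideas from its Appendix J: a library of random signs, a planted index masked by nuisance variation, and absorption of the signal into a latent shift. PLRT's Lemma D.2 also takes a union bound over low-rank projections. That bound ranges over $M^N$ labelings and pays $\log M$ per row. Lemma A.1 ranges over multisets on few contexts, and at $M=2p$ it pays only a constant per sampled row. This saving is what removes the logarithmic gap.

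**Sampling and projection.** Replacing a convex combination by a short empirical average is Maurey's method (Pisier, 1981). Counting such averages without regard to order underlies the entropy estimates of Carl (1985). The related bounds of Carl & Pajor (1988) contain a logarithm of the same form as our $\log(M/p)$. The variance step in Lemma A.2 is the classical projection onto sums of one-variable functions (Hoeffding, 1948; Hájek, 1968). Adding a small uniform component to a reference density, as in Lemma A.3, is also a standard device. Our contribution is to combine these tools into the exact identity (5), and to use additive noise so that this identity controls the entire law of the totals.

**Label proportions.** Oliveira & Saporito (2026) prove lower bounds for estimating coverage from a given design of bags, using a fourth-order Poisson-binomial comparison of the kind in Lemma B.1. Their bounds are stated for that design. Theorem 4.1 instead requires a single library and prior that work against every grouping fitted to the metadata.
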